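# Adaptive Speed Observers with One Integrator per Unknown: Rayleigh Friction versus Gyroscopic Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romero and Ortega gave an adaptive speed observer with $2n+s$ states, one per unknown, for mechanical systems with $n$ degrees of freedom, $s$ unknown friction coefficients and a constant disturbance. It requires zero Riemann symbols and restricts the joints at which friction may be unknown. We ask what this count depends on.

If the friction derives from convex Rayleigh functions and grows at most linearly, we obtain an observer of order $2n+s$ for every smooth inertia matrix. Its state evolves in an invariant tube around the measured position. The speed error converges from all initial estimates, without excitation or a bound on the motion. Under full actuation and with independent friction terms, no locally Lipschitz observer with precompact solutions has lower order.

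We then take a fully actuated system with constant inertia whose only velocity-dependent force is linear, invertible and known up to a scalar. We consider observers with one state per unknown whose gain is bounded in the position and which satisfy a local form of the Romero–Ortega error estimate. Such an observer exists if and only if the force has no undamped oscillatory mode. In particular, none exists for a gyroscopic force.

## 1 Introduction

For a mechanical system with a known model, the velocity can be recovered globally from position measurements. Astolfi, Ortega and Venkatraman [1] proved this with an Immersion and Invariance (I&I) observer [2] of order $3n+1$; see also [3]. Romero and Ortega [4] gave two adaptive versions. One rejects a constant disturbance for any inertia matrix, but needs known friction and has order $4n+1$. The other also adapts $s$ friction coefficients and has only $2n+s$ states. It requires zero Riemann symbols, and a factor of the inverse inertia matrix must have a constant row for each unknown coefficient. Later designs treat a restricted class of systems [5], or one degree of freedom with viscous and smoothed Coulomb friction [6].

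The number $2n+s$ is exactly the number of unknowns. Which feature of the problem makes one integrator per unknown sufficient? The hypotheses of [4] point to the geometry of the inertia matrix. We show that both can be dropped at no cost in order, which also settles the extension left open in [4, Section 7]. What matters is the unknown force. Even for constant inertia, a gyroscopic coefficient cannot be adapted in this way, in a sense made precise in Section 5.

Several ingredients are borrowed. The kinetic energy of the error serves as a Lyapunov function in [7] and in the reduced-order observer of [8], which is local and not adaptive. Barrier terms come from [9], and Bregman divergences are used for adaptation in [10]. Tyukin, Prokhorov and van Leeuwen [11] noted that a *given* adaptation law has a proportional-plus-integral realization only under a symmetry condition, and they add states when it fails. Our negative result does not fix the law. We prove that stability forces a gradient law, and then that no choice of metrics makes it realizable. We know of no earlier result of this kind, and of no observer of order $2n+s$ for general inertia, even for $s=0$.

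Section 2 states the problem and Section 3 proves the lower bound. Section 4 constructs the observer, and Section 5 treats forces without a Rayleigh function. Examples and open questions follow.

*Notation.* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced norm. Gradients are columns, $\mathrm{col}$ stacks its arguments, and $\zeta^*$ is the conjugate transpose. Errors are $\tilde x=\hat x-x$. The letter $\kappa$ stands for positive constants that may change between occurrences.

## 2 Formulation of the Observation Problem

We consider
$$
\dot q=v,\qquad M(q)\dot v+C(q,v)v+\nabla V(q)+\varphi_0(v)+\sum_{j=1}^s r_j\varphi_j(v)=G(q)u+d, \tag{1}
$$
with $q\in\mathbb R^n$, smooth known data and $M=M^\top>0$. The matrix $C$ is built from the Christoffel symbols. Thus it is linear in $v$, $C(q,a)b=C(q,b)a$, and $\dot M-2C(q,v)$ is skew-symmetric.

The position $q$ and the continuous input $u$ are measured. The unknowns are
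$$
x=\mathrm{col}(v,\theta)\in\mathbb R^{2n+s},\qquad \theta=\mathrm{col}(d,r)\ \text{constant}.
$$
A *motion* is a solution of (1) on $[0,\infty)$. An *observer of order $N$* is a system
$$
\dot X=\mathbf A(X,q,u),\qquad \hat v=\mathbf B(X,q), \tag{2}
$$
defined for $(X,q)$ in an open set $\Omega\subset\mathbb R^N\times\mathbb R^n$. The problem is to obtain $\tilde v(t)\to0$ with $N=2n+s$. Parameter convergence is not required.

**Remark 2.1.** The model of [4] is the case in which $\varphi_0$ is linear and diagonal and each other $\varphi_j$ is the gradient of some $v_i^2/2$. The momenta estimated there are $M(q)v$.

## 3 A Lower Bound on the Order

Since only $v$ is wanted, one might hope to do without a state for each parameter. Locally Lipschitz observers cannot.

**Proposition 3.1.** Let $G=I$, and suppose that no nontrivial linear combination of $\varphi_1,\dots,\varphi_s$ is constant. Let $\mathbf A,\mathbf B$ be locally Lipschitz. Assume that for every $\theta$ in a nonempty open set and every periodic motion, (2) has a solution with $(X,q)$ in a compact subset of $\Omega$ and $\tilde v(t)\to0$. Then $N\ge2n+s$.

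*Proof.* Put $Y(v)=[I,-\varphi_1(v),\dots,-\varphi_s(v)]$. The kernels of these matrices have trivial intersection, so finitely many of them already do. Choose a smooth curve $q^*$ on $[0,1]$, with $q^*(0)=0$, whose velocity visits the corresponding points. Choose $\theta^*$ in the open set, and let $u^*$ be the input that produces $q^*$.

For $x=\mathrm{col}(v_0,\theta)$ near $x^*=\mathrm{col}(\dot q^*(0),\theta^*)$, let $q_x$ solve (1) on $[0,1]$ with input $u^*$, $q(0)=0$ and $v(0)=v_0$. The map $x\mapsto q_x\in C[0,1]$ is $C^1$. Its derivative at $x^*$ is injective, because $\delta q\equiv0$ forces $\delta v_0=0$ and $Y(\dot q^*(t))\delta\theta\equiv0$. Hence, on a small ball $\mathcal U$ about $x^*$,
$$
|x-x'|\le\kappa\|q_x-q_{x'}\|_\infty. \tag{3}
$$

Extend $q_x$ to a smooth curve of period $2$ and define $u$ by (1). Take the observer solution provided by the hypothesis. A subsequence of $X(2k+\cdot)$ converges uniformly on $[0,1]$. Its limit, together with $q_x$, solves
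$$
\dot X=\mathbf A(X,q,u^*),\qquad \dot q=\mathbf B(X,q),\qquad q(0)=0,
$$
from some initial state $X_x$.

This equation does not contain $x$, and its solution is a locally Lipschitz function of $X(0)$. By (3), $X_x\mapsto x$ is a well-defined, locally Lipschitz map from a subset of $\mathbb R^N$ onto $\mathcal U$. Such maps do not increase Hausdorff dimension. ∎

## 4 An Observer of Order $2n+s$ for Any Inertia Matrix

### 4.1 Assumption on friction and a preliminary lemma

**Assumption 4.1.** $\varphi_j=\nabla F_j$ with $F_j$ convex, for $j=0,\dots,s$. For $j\ge1$, $r_j\ge0$ and $|\nabla F_j(v)|\le\kappa(1+|v|)$.

Nothing further is assumed about $M$. Let $c(q)$ be a continuous function such that
$$
|y^\top C(q,a)y|\le c(q)\,|a|\;y^\top M(q)y\qquad\text{for all }a,y.
$$

**Lemma 4.1.** There is a smooth $\delta:\mathbb R^n\to(0,1]$ with $|\nabla\delta|\le1/7$ and
$$
\delta(q_I)\max\{12c(q),\|M(q)\|,\|M^{-1}(q)\|\}\le1\qquad\text{whenever }|q-q_I|\le1. \tag{4}
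$$
If $c$, $M$ and $M^{-1}$ are bounded, $\delta$ can be taken constant.

*Proof.* The conditions $\delta\le1$ and (4) amount to $\delta\le b$ for a positive continuous function $b$. Let $\{\chi_k\}_{k\ge1}$ be a locally finite smooth partition of unity with compact supports. Set $\delta=\sum\epsilon_k\chi_k$, where $0<\epsilon_k\le\min_{\operatorname{supp}\chi_k}b$ and $\epsilon_k\sup|\nabla\chi_k|\le2^{-k}/7$. In the bounded case $\inf b>0$. ∎

### 4.2 The observer

The state is $X=\mathrm{col}(q_I,v_I,r_I)\in\mathbb R^{2n+s}$. Write
$$
\delta=\delta(q_I),\qquad \mu=\mu(v_I)=\tfrac12\sqrt{1+|v_I|^2},\qquad \sigma=\frac{q-q_I}{\delta},
$$
and let $\Omega=\{|\sigma|<1\}$. The estimates are
$$
\hat v=v_I+\mu\sigma,\qquad \hat d=\frac{\sigma}{1-|\sigma|^2},\qquad \hat r_j=r_{Ij}-\frac{F_j(\hat v)}{\mu}. \tag{5}
$$
Let $\hat a$ be the value of $\dot v$ given by (1) when $x$ is replaced by $\hat x$. The dynamics are
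$$
\begin{aligned}
\dot q_I&=(I+\sigma\nabla\delta^\top)^{-1}\hat v,\\
\dot v_I&=(I+\sigma\nabla\mu^\top)^{-1}\hat a,\\
\dot r_{Ij}&=\frac{\nabla F_j(\hat v)^\top\hat a}{\mu}-\frac{F_j(\hat v)}{\mu^2}\nabla\mu^\top\dot v_I .
\end{aligned} \tag{6}
$$
Both inverses exist on $\Omega$, since $|\nabla\delta|\le1/7$ and $|\nabla\mu|\le1/2$.

**Proposition 4.1.** Let Assumption 4.1 hold.

(i) For each $q$, (5) is a diffeomorphism from $\{X:|\sigma|<1\}$ onto $\mathbb R^{2n+s}$. The initial estimates are therefore arbitrary.

(ii) Along every motion, every solution of (6) that starts in $\Omega$ exists and stays in $\Omega$ for all $t\ge0$. The error $\tilde x$ is bounded, and
$$
\tilde v(t)\to0,\qquad M(q(t))\tilde v(t)\to0 .
$$

(iii) If $(q,v)$ is bounded, $(X,q)$ stays in a compact subset of $\Omega$.

*Proof.* The estimate $\hat d$ determines $\sigma$ in the unit ball, smoothly and bijectively. The equations $q_I=q-\delta(q_I)\sigma$ and $v_I=\hat v-\mu(v_I)\sigma$ are fixed-point equations for contractions, and $r_I$ is then explicit. This proves (i).

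Differentiating $q=q_I+\delta\sigma$ and (5), and using (6), gives
$$
\dot\sigma=-\frac{\tilde v}{\delta},\qquad \dot{\hat v}=\hat a-\frac\mu\delta\tilde v,\qquad \dot{\hat r}_j=\frac1\delta\nabla F_j(\hat v)^\top\tilde v. \tag{7}
$$
Put $F=F_0+\sum r_jF_j$ and $h=\tilde d-\sum\tilde r_j\nabla F_j(\hat v)$. Subtracting (1),
$$
M\dot{\tilde v}=-C(q,v)\tilde v-C(q,\hat v)\tilde v-\frac\mu\delta M\tilde v-[\nabla F(\hat v)-\nabla F(v)]+h .
$$
Let $E=\tilde v^\top M\tilde v/\delta$. By (4),
$$
|\tilde v|^2\le E,\qquad |M\tilde v|^2\le E. \tag{8}
$$
Skew-symmetry and the convexity of $F$ yield
$$
\tfrac12\dot E\le-\Big(\frac\mu\delta-c(q)|\hat v|-\frac{|\dot\delta|}{2\delta}\Big)E+\frac{\tilde v^\top h}{\delta}.
$$
On $\Omega$ we have $|\hat v|\le3\mu$. Hence $c(q)|\hat v|\le\mu/(4\delta)$ and $|\dot\delta|\le\frac17\cdot\frac76|\hat v|\le\mu/2$. Therefore
$$
\tfrac12\dot E\le-\frac{\mu}{2\delta}E+\frac{\tilde v^\top h}{\delta}. \tag{9}
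$$

The function $U(\sigma)=-\frac12\log(1-|\sigma|^2)-d^\top\sigma$ is bounded below, tends to infinity as $|\sigma|\to1$, and has gradient $\tilde d$. Take
$$
W=\tfrac12E+U(\sigma)+\tfrac12|\tilde r|^2 .
$$
By (7), the last two terms have total derivative $-\tilde v^\top h/\delta$. Thus
$$
\dot W\le-\frac{\mu}{2\delta}E\le-\tfrac14E. \tag{10}
$$
So $\sigma$ stays away from the unit sphere and $\tilde x$ is bounded. By (i), $X$ is a continuous function of $(\hat x,q)$. Hence $(X,q)$ stays in a compact subset of $\Omega$ on any interval on which $(q,v)$ is bounded. This gives global existence and (iii).

It remains to prove convergence when $v$ may be unbounded. Since $\tilde d,\tilde r$ are bounded, $|\hat v|\le3\mu$ and $\mu\ge1/2$, the growth condition gives $|h|\le\kappa\mu$. By (8), (9) and (10),
$$
\frac{d}{dt}E^{3/2}\le3\kappa\frac\mu\delta E\le-6\kappa\dot W .
$$
Both $W$ and $E^{3/2}+6\kappa W$ are nonincreasing and bounded below, so $E$ has a limit. The limit is zero, because $E$ is integrable by (10). Now (8) completes the proof. ∎

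**Remark 4.1.** If, in addition, $G=I$ and the friction terms are independent as in Proposition 3.1, the least order is exactly $2n+s$, whatever the inertia matrix.

**Remark 4.2.** The proportional terms of the friction estimators in [4] and [6] are multiples of Rayleigh functions, as in (5). This works because $\nabla F_j(\hat v)^\top dq$ is an exact form when, at frozen observer state, $\partial\hat v/\partial q$ is a constant multiple of the identity. To dominate the Coriolis terms, however, that multiple must grow with $|\hat v|$. The tube reconciles the two demands, and it costs nothing because $q_I$ is also the disturbance integrator. The price is a gain $\mu/\delta$ that grows linearly with speed, whereas the corresponding gain in [4, Proposition 1] is fixed.

## 5 Forces Without a Rayleigh Function

### 5.1 Assumptions on the observer

Let $M$ be constant, $G=I$, $\varphi_0=0$, $s=1$ and $\varphi_1(v)=MRv$ with $R$ invertible. After redefining $u$ and $d$, (1) becomes
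$$
\dot q=v,\qquad \dot v=\Phi(w)\theta+u,\qquad w=-Rv,\qquad \Phi(w)=[\,I,\ w\,]. \tag{11}
$$
We use $v$ and $w$ interchangeably as variables. Let $\Theta\subset\mathbb R^{n+1}$ be a nonempty bounded open set, which may be arbitrarily small. A smooth observer is *admissible* if it satisfies the following three assumptions.

**Assumption 5.1** (one state per unknown). The state is $X=\phi(\hat x,q)\in\mathbb R^{2n+1}$, where $\phi$ is smooth and each $\phi(\cdot,q)$ is a diffeomorphism of $\mathbb R^n\times\Theta$ onto its image.

The *gain* is the derivative of $\hat x$ with respect to $q$ at frozen $X$:
$$
L=-(\partial_{\hat x}\phi)^{-1}\partial_q\phi=\mathrm{col}(L_v,\Lambda),\qquad \Lambda\in\mathbb R^{(n+1)\times n}.
$$

**Assumption 5.2** (gain bounded in the position). $L$ and its first and second derivatives are bounded on $\mathcal K\times\mathbb R^n$, for each compact set $\mathcal K$ of estimates.

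**Assumption 5.3** (local error estimate). For each $\theta\in\Theta$ and $\rho>0$ there are $\kappa,\epsilon>0$ with the following property. Along every motion with $|w|\le\rho$, if $|\tilde x(0)|\le\epsilon$, then
$$
|\tilde x(t)|^2+\int_0^t|\tilde v|^2\le\kappa|\tilde x(0)|^2\qquad\text{for all }t\ge0. \tag{12}
$$

Inequality (12) is what the Lyapunov argument of [4, Proposition 1] delivers, there for all initial errors and all speeds. No form is prescribed for the adaptation law or for a Lyapunov function.

We record two consequences. First, for $a\in\mathbb R^n$ let $D_a=a\cdot\partial_q+(La)\cdot\partial_{\hat x}$. Then $D_a\phi=0$. The bracket $[D_a,D_b]$ also annihilates $\phi$ and has no $q$-component, so it vanishes. Thus
$$
D_a(Lb)=D_b(La). \tag{13}
$$

Second, $\dot{\hat x}-Lv$ is a function of $(\hat x,q,u)$ alone. Since $\tilde x(0)=0$ implies $\tilde x\equiv0$, this function is determined, and
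$$
\dot{\hat x}=\mathrm{col}\big(\Phi(-R\hat v)\hat\theta+u,\,0\big)-L(\hat x,q)\tilde v .
$$
The error equation linearized at zero, with state $\xi=(y,e)\in\mathbb R^n\times\mathbb R^{n+1}$, is
$$
\dot y=-Ky+\Phi(w)e,\qquad \dot e=-\Lambda y,\qquad \dot q=v,\qquad K=L_v+rR. \tag{14}
$$
For fixed $\theta$, the matrices $K$ and $\Lambda$ are functions of $(q,w)$. System (14) inherits (12) for all smooth signals with $|w|\le\rho$ and, by approximation, for all piecewise continuous ones.

Finally, put $e_w=\mathrm{col}(-w,1)$. Then $\Phi(w)e_w=0$, so $\xi=(0,e_w)$ is stationary when $w$ is constant.

### 5.2 Two preliminary lemmas

The first lemma replaces $L$ by a limit of its translates in $q$.

**Lemma 5.1.** Suppose that an admissible observer exists. Then there are a dense set $\Theta_0\subset\Theta$ and a $C^1$ gain $L$, bounded in $q$ and satisfying (13), with the following property. For each $\theta\in\Theta_0$ and each integer $\rho\ge1$ there is a continuous family of norms $\mathcal N(q,\cdot)$ on $\mathbb R^{2n+1}$ such that:

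(a) along (14), with $|w|\le\rho$,
$$
\mathcal N(q(T),\xi(T))^2+\int_0^T|y|^2\le\mathcal N(q(0),\xi(0))^2; \tag{15}
$$

(b) $\mathcal N(q,0,e_w)$ is independent of $q$ for $|w|<\rho$.

*Proof.* Start with the gain of the observer and a countable dense $\Theta_0$. Define $\mathcal N(q,\xi)^2$ as the supremum of $|\xi(T)|^2+\int_0^T|y|^2$ over $T\ge0$ and over signals with $|w|\le\rho$, starting from $(q,\xi)$. This is an available storage in the sense of [12]. The function $\mathcal N$ is a norm in $\xi$, it satisfies (15), and $|\xi|\le\mathcal N\le\kappa|\xi|$.

Move from $q$ to $q'$ along a segment at a fixed small speed. By (12) and Assumption 5.2, $\xi$ changes by at most $\kappa|q-q'||\xi|$. With (15), this gives
$$
|\mathcal N(q,\xi)-\mathcal N(q',\xi)|\le\kappa|q-q'||\xi| .
$$

Let $f(q,w)=\mathcal N(q,0,e_w)$. By (15), $f(q,w)-f(q+v,w)\ge0$. Enumerate these differences as $h_1,h_2,\dots$, over $\theta\in\Theta_0$, integers $\rho$ and rational $|w|<\rho$. As $f$ is bounded, the mean of each $h_i$ over a ball of radius $T$ is $O(1/T)$. Hence there are points $q_k$ with
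$$
\sum_{i\le k}\int_{|p|\le k}h_i(q_k+p)\,dp\le\frac1k .
$$

Translate $q$ by $q_k$ and pass to a subsequence. By the Arzelà–Ascoli theorem, the gains converge locally in $C^1$ and all the norms converge locally uniformly. The limits satisfy (13), (15) and the same bounds. They also satisfy $f(q+v,w)=f(q,w)$ for all $q$ and $|w|<\rho$.

Given $q,q'$ and a large integer $j$, put $v'=v+(q-q')/j$ and $w'=-Rv'$. Then
$$
f(q,w)=f(q+jv,w),\qquad f(q',w')=f(q+jv,w').
$$
Since $f$ is Lipschitz in $w$, uniformly in $q$, letting $j\to\infty$ proves (b). ∎

The second lemma shows that this gain is a gradient law.

**Lemma 5.2.** Let $n\ge2$ and $\theta\in\Theta_0$, and let $L$ be as in Lemma 5.1. Then
$$
\Lambda(q,w)=\Gamma\,\Phi(w)^\top P(q) \tag{16}
$$
with symmetric positive definite matrices $\Gamma$ and $P(q)$. Here $P$ is bounded and $C^1$, and the last diagonal entry of $\Gamma$ is $1$. Moreover, for each $\rho$ there is $\kappa>0$ with
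$$
Q:=PK+K^\top P-(v\cdot\partial_q)P\ge\kappa I\qquad\text{for all }q\text{ and }|w|<\rho. \tag{17}
$$

*Proof.* Fix $\rho$. On the open cone $\mathcal C=\{te_w:t>0,\ |w|<\rho\}$, the convex function $\mathcal N_0(e)=\mathcal N(q,0,e)$ does not depend on $q$. A row $\lambda$ *supports* a norm at $\xi_0$ if $\lambda\xi$ is at most the norm of $\xi$ for all $\xi$, with equality at $\xi_0$.

*Step 1. For each $|\bar w|<\rho$ there is a row $\ell=\ell_{\bar w}$ such that, for every $q$, $(0,\ell)$ supports $\mathcal N(q,\cdot)$ at $\xi_0=(0,e_{\bar w})$ and*
$$
\ell\Lambda(q,w)=(w-\bar w)^\top B(q,\bar w),\qquad |w|<\rho, \tag{18}
$$
*for some matrix $B$.*

Suppose first that $\mathcal N_0$ is differentiable at $e_{\bar w}$, with differential $\ell$. Write $\bar w$ as a convex combination of two points $w_1,w_2$ of the ball. By fast switching, (15) also holds for the averaged system, whose matrices are $\bar K$, $\bar\Lambda$ and $\Phi(\bar w)$. The point $\xi_0$ is stationary for it.

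Take a row $\lambda=(\lambda^y,\lambda^e)$ that supports $\mathcal N(q,\cdot)$ at $\xi_0$. Propagate it backward in time by the adjoint equations
$$
\dot\lambda^y=\lambda^y\bar K+\lambda^e\bar\Lambda,\qquad \dot\lambda^e=-\lambda^y\Phi(\bar w).
$$
By (15) and Lemma 5.1(b), $\lambda(t)$ supports $\mathcal N(q(t),\cdot)$ at $\xi_0$ for all $t\le0$. Hence $\lambda^e\equiv\ell$. The second equation gives $\lambda^y\equiv0$, and the first gives $\ell\bar\Lambda=0$.

The choice $w_1=w_2=\bar w$ gives $\ell\Lambda(q,\bar w)=0$. The choice $w_1=w$, $w_2=\bar w-t(w-\bar w)$ gives
$$
t\,\ell\Lambda(q,w)+\ell\Lambda(q,w_2)=0 .
$$
Dividing by $t$ and letting $t\downarrow0$ proves (18).

A convex function is differentiable almost everywhere. For the remaining $\bar w$, take a limit of such rows. Both properties pass to the limit.

*Step 2. $B$ is symmetric and positive definite.*

For a solution starting at $\xi_0$ we have $\ell e(0)=\mathcal N_0(e_{\bar w})$ and $\ell e(T)\le\mathcal N(q(T),\xi(T))$. So (14), (15) and (18) give
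$$
\int_0^T(w-\bar w)^\top B(q(t),\bar w)\,y\,dt\ge\frac1{2\mathcal N_0(e_{\bar w})}\int_0^T|y|^2dt. \tag{19}
$$
Let $\eta\in C^1([0,1],\mathbb R^n)$ be small, with $\eta(0)=0$, and apply $w(t)=\bar w+\eta'(t/T)$. As $T\to0$,
$$
y(t)=T\eta(t/T)+O(T^2),\qquad e(t)=e_{\bar w}+O(T^2). \tag{20}
$$
Dividing (19) by $T^2$ gives $\int_0^1\eta'^\top B\eta\ge0$ in the limit. Closed loops, run in both directions, show that $B$ is symmetric. Segments show that $B\ge0$.

Suppose that $B(q,\bar w)a=0$ for a small $a\ne0$, and take $w=\bar w+a$. Since $B$ is $C^1$ in $q$ and positive semidefinite everywhere, $a^\top Ba=o(t)$ and $Ba=O(t)$ along the solution. Also $y=ta+O(t^2)$. The left side of (19) is then $o(T^3)$, while the right side is at least $\kappa T^3$. Hence $B>0$.

*Step 3. Factorization of $\Lambda$.*

Fix $q$, and let $\mathcal E$ be the span of the rows $\ell_{\bar w}$. Given $|w|<\rho$ and $a\ne0$, take $\bar w=w-ta$ with $t>0$ small. Then $\ell_{\bar w}\Lambda(w)a=t\,a^\top Ba>0$. So the map $\lambda\mapsto\lambda\Lambda(w)$ has rank $n$ on $\mathcal E$. Its kernel contains $\ell_w\ne0$, whence $\dim\mathcal E=n+1$.

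It follows from (18) that $\Lambda$ is affine in $w$. For every row $\lambda$,
$$
\lambda\Lambda(w)=\lambda\Lambda(0)+w^\top\mathcal B(\lambda),
$$
where $\mathcal B(\lambda)$ is symmetric and linear in $\lambda$. As $\rho$ is arbitrary, this holds for all $w\in\mathbb R^n$. For each $w$, the left kernel of $\Lambda(w)$ is spanned by a row $\ell_w$ with $\mathcal B(\ell_w)>0$ and $\ell_we_w>0$.

If $\mathcal B(\lambda)$ is invertible, then $\lambda\Lambda(w)=0$ for some $w$, and so $\mathcal B(\lambda)$ is definite. The range of $\mathcal B$ therefore contains a matrix $P>0$ and no invertible indefinite matrix. It must be a line. Indeed, if it contained $B_1\notin\mathbb RP$, then $B_1-tP$ would be invertible and indefinite for a suitable $t$ between the extreme eigenvalues of $P^{-1}B_1$.

Thus $\mathcal B(\lambda)=(\lambda\gamma)P$ for a column $\gamma$. This is (16), with $\Gamma=[\Lambda(0)P^{-1},\gamma]$. The range of $\Gamma$ contains $\ker\ell_w$ and $\gamma$, and $\ell_w\gamma>0$. So $\Gamma$ is invertible.

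*Step 4. Symmetry of $g=\Gamma^{-1}$.*

The row $\ell_w\Gamma$ annihilates $\Phi(w)^\top$, so $\ell_w=(\ell_w\gamma)e_w^\top g$. Hence $e_w^\top ge_w>0$ for all $w$. On $\mathcal C$,
$$
d\log\mathcal N_0=\frac{e^\top g\,de}{e^\top ge}.
$$
This holds almost everywhere, and therefore everywhere, since $\mathcal N_0$ is Lipschitz and the right side is smooth.

Let $g_s$ and $g_a$ be the symmetric and skew parts of $g$. The form $e^\top g_a\,de/e^\top g_se$ is closed. This means that, for all $e\in\mathcal C$ and all $z_1,z_2$,
$$
(e^\top g_se)\,z_1^\top g_az_2=(e^\top g_sz_1)(e^\top g_az_2)-(e^\top g_sz_2)(e^\top g_az_1).
$$
If $g_a\ne0$, its range is thus a plane that contains $g_se$ for every $e\in\mathcal C$. Then $g$ has rank at most $2<n+1$, which is impossible.

So $g$ is symmetric. It is invertible and positive on every $e_w$, hence positive definite. Also $\mathcal N_0(e)^2=\kappa_0\,e^\top ge$ on $\mathcal C$ for some $\kappa_0>0$, so $g$ is independent of $q$ up to a scalar. Normalize the last diagonal entry of $\Gamma$ to $1$. Then $\Gamma$ and $\kappa_0$ do not depend on $q$, and $P$ is the coefficient of $w$ in the last row of $\Lambda$. In particular, $P$ is bounded and $C^1$.

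*Step 5. Proof of (17).*

By (14) and (16),
$$
\frac d{dt}\big(y^\top Py+e^\top ge\big)=-y^\top Qy .
$$
By Step 1, $\mathcal N(q,y,e)^2\ge\kappa_0e^\top ge$ for $e\in\mathcal C$, with equality when $y=0$. Use the signals of (20) with $\eta(1)=0$, so that $y(T)=O(T^2)$. Then (15) gives
$$
\kappa_0\int_0^Ty^\top Qy\ge\int_0^T|y|^2-O(T^4).
$$
Divide by $T^3$ and let $T\to0$. Then take $\eta(t)=\epsilon\sin(\pi t)a$ and let $\epsilon\to0$. The result is $\kappa_0Q(q,\bar w)\ge I$. ∎

### 5.3 A necessary and sufficient condition

**Proposition 5.1.** For the system (11), with $R$ invertible, the following are equivalent.

(i) An admissible observer exists.

(ii) $R$ has no purely imaginary eigenvalue.

(iii) There is a symmetric $S$ with $SR+R^\top S>0$.

When they hold, the observer can be defined on the whole space. It then satisfies (12) for all motions and all initial errors, and $\tilde v\to0$ whenever $v$ is bounded.

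*Proof.* (ii)⇒(iii). Split $R$ into blocks with spectra in the open right and left half-planes, and solve a Lyapunov equation for each block.

(iii)⇒(i). The matrix $S$ is invertible. Put $L_v=S^{-1}R^\top$, so that
$$
L_v+L_v^\top=S^{-1}(SR+R^\top S)S^{-1}>0 .
$$
Scale $S$ down until $K+K^\top\ge I$ for all $\theta\in\Theta$. With $\hat a=u+\hat d-\hat rR\hat v$, set
$$
\begin{aligned}
\hat v&=v_I+L_vq,&\qquad \hat d&=d_I+q,&\qquad \hat r&=r_I-\tfrac12\hat v^\top S\hat v,\\
\dot v_I&=\hat a-L_v\hat v,& \dot d_I&=-\hat v,& \dot r_I&=\hat v^\top S\hat a .
\end{aligned} \tag{21}
$$
The gain is independent of $q$. The errors obey
$$
\dot{\tilde v}=-K\tilde v+\tilde d-\tilde rR\hat v,\qquad \dot{\tilde d}=-\tilde v,\qquad \dot{\tilde r}=(R\hat v)^\top\tilde v .
$$
Hence $\frac d{dt}|\tilde x|^2\le-|\tilde v|^2$, which gives (12). If $v$ is bounded, so is $\dot{\tilde v}$, and Barbalat's lemma gives $\tilde v\to0$.

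(i)⇒(ii). Suppose that $\zeta^*R=i\beta\zeta^*$ with $\zeta\ne0$ and $\beta$ real. Then $\beta\ne0$ and $n\ge2$, so both lemmas apply.

Fix $\theta_0\in\Theta_0$. The normalized factors in (16) are recovered smoothly from finitely many values of $\Lambda$. By density and continuity, (16) holds for all $\theta$ near $\theta_0$, with $C^1$ factors $P(q,\theta)$ and $\Gamma(\theta)=\Gamma(\theta)^\top$. Let $g=\Gamma^{-1}$, and let $\partial_zg$ be its derivative at $\theta_0$ in the direction $z$. Define
$$
\tau(z_0,z_1,z_2)=z_0^\top\big[(\partial_{z_1}g)z_2-(\partial_{z_2}g)z_1\big].
$$
This trilinear form is skew in its last two arguments. Since $g$ is symmetric,
$$
\tau(z_0,z_1,z_2)+\tau(z_1,z_2,z_0)+\tau(z_2,z_0,z_1)=0. \tag{22}
$$

Apply $D_a$ to $g\Lambda b=\Phi^\top Pb$, subtract the same identity with $a$ and $b$ exchanged, and multiply by $e_w^\top$. The derivatives of $\Lambda$ cancel by (13). Those of $P$ drop out because $\Phi e_w=0$. Also $(D_a\Phi)e_w=-RL_va$. Replacing $a,b$ by $P^{-1}a,P^{-1}b$ and writing $H=L_vP^{-1}$, we obtain at $\theta_0$
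$$
\tau\big(e_w,\Gamma\Phi^\top a,\Gamma\Phi^\top b\big)=a^\top RHb-b^\top RHa. \tag{23}
$$

We now average (23) over velocities chosen so that the left side vanishes. For $a\in\mathbb R^n$ write $a^\circ=\mathrm{col}(a,0)$. The normalization of $\Gamma$ gives
$$
\Gamma=\operatorname{diag}(\Sigma,0)+e_0e_0^\top,\qquad e_0=e_{w_0},
$$
for some $w_0$ and some $\Sigma>0$. For $w=w_0+p$,
$$
e_w=e_0-p^\circ,\qquad \Gamma\Phi^\top a=(\Sigma a)^\circ+(p^\top a)e_0 .
$$
Let $p$ be uniformly distributed on the $2n$ columns of $\pm\sqrt n\,\Sigma^{1/2}$. It has mean zero and covariance $\Sigma$. With $z_1=(\Sigma a)^\circ$ and $z_2=(\Sigma b)^\circ$, the mean of the left side of (23) is
$$
\tau(e_0,z_1,z_2)-\tau(z_2,z_1,e_0)-\tau(z_1,e_0,z_2),
$$
which is zero by (22). Thus, if $\bar H(q)$ is the mean of $H$, the matrix $R\bar H(q)$ is symmetric for every $q$.

Choose $\rho$ so that these $2n$ velocities satisfy $|w|<\rho$. Multiply (17) by $P^{-1}$ on both sides and average. With $v_0=-R^{-1}w_0$, and because $P$ is bounded,
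$$
\bar H+\bar H^\top+r\,(RP^{-1}+P^{-1}R^\top)+(v_0\cdot\partial_q)P^{-1}\ge\kappa I\qquad\text{for all }q. \tag{24}
$$
The number $\zeta^*R\bar H\zeta=i\beta\,\zeta^*\bar H\zeta$ is real, so $\operatorname{Re}\zeta^*\bar H\zeta=0$. The number $\zeta^*RP^{-1}\zeta=i\beta\,\zeta^*P^{-1}\zeta$ is imaginary. Therefore (24) gives
$$
(v_0\cdot\partial_q)\big(\zeta^*P^{-1}\zeta\big)\ge\kappa|\zeta|^2\qquad\text{for all }q .
$$
This is false if $v_0=0$. Otherwise it makes $\zeta^*P^{-1}\zeta$ negative at $q=-tv_0$ for large $t$, contradicting $P>0$. ∎

**Remark 5.1.** Condition (iii) says that the force strictly dissipates some quadratic form in the velocity, not necessarily the kinetic energy. In (21) this form takes the place of the Rayleigh function.

**Remark 5.2.** The obstruction concerns the order and not the estimate (12). With $n$ more states, the standard filtered regressor [13] works for every $R$. Take $\Psi=[I/k,\ \omega]$ and
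$$
\begin{aligned}
\dot\omega&=-k\omega-R\hat v,& \omega(0)&=0,\\
\hat\theta&=\theta_I+\Psi^\top q,& \dot\theta_I&=-\dot\Psi^\top q-\Psi^\top\hat v,\\
\hat v&=v_I+kq+\Psi\hat\theta,\qquad& \dot v_I&=u-k\hat v+k\Psi\hat\theta .
\end{aligned}
$$
Then $\dot{\tilde\theta}=-\Psi^\top\tilde v$, and $\eta=\tilde v-\Psi\tilde\theta$ obeys $\dot\eta=-k\eta-rR\tilde v$. If $2k\ge\|I-rR\|^2$ on $\Theta$, then $\frac d{dt}(|\eta|^2+|\tilde\theta|^2)\le-|\tilde v|^2$. For bounded $v$, $\omega$ is bounded because $\tilde v\in\mathcal L_2$, and (12) follows.

## 6 Physical Examples

### 6.1 Revolute manipulators and the spider crane

When $M$ is periodic in $q$, the width $\delta$ can be constant, and the first equation of (6) is $\dot q_I=\hat v$.

Consider a fully actuated revolute arm with unknown viscous and smoothed Coulomb friction at every joint. The Rayleigh functions are $v_i^2/2$ and $\vartheta^{-1}\log\cosh(\vartheta v_i)$, with $\vartheta>0$ known, as in [6]. Propositions 3.1 and 4.1 give the least order $4n$, whatever the geometry of the arm.

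For the spider crane of [4], the design given there adapts the friction of the swing joint only. Proposition 4.1 adapts all three coefficients with nine states.

### 6.2 A planar gyroscopic force

In (11) let $n=2$ and
$$
R=\begin{bmatrix}b&-1\\1&0\end{bmatrix},\qquad b\ge0 .
$$
This force has no Rayleigh function. For $b>0$, the matrix
$$
S=\begin{bmatrix}2&-b\\-b&2+b^2\end{bmatrix}
$$
satisfies $SR+R^\top S=2bI$. So (21) is a five-state observer, and since $R+R^\top\ge0$ it works for all $d$ and all $r\ge0$.

For $b=0$, the model describes the tilt of a rigid rotor with unknown spin rate, or a charge in unknown uniform electric and magnetic fields. No admissible five-state observer exists, however small the set $\Theta$. Seven states suffice by Remark 5.2.

## 7 Future Research

The observer (5), (6) is defined on a tube. We do not know whether order $2n+s$ is possible for every inertia matrix with $\Omega$ the whole space, and we have not analyzed measurement noise.

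The proof of Proposition 5.1 uses both $s=1$ and the invertibility of $R$. The corresponding criterion for several coefficients, or for singular $R$, is open. So is the number of additional states that a gyroscopic coefficient requires, which Remark 5.2 bounds by $n$.
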